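# Exact capacity independent bounds for online gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacity independent error bounds for least-square learning with kernels have been known up to constant factors. We determine the constants and show that one pass of unregularized online gradient descent attains them. Consider the best possible ratio of the expected error after $T$ samples to the minimal $\lambda$-regularized error. For every Mercer kernel of rank at least two, this ratio is $1+(\varphi^{-5}+o(1))\delta_K^2/(\lambda T)$ as $\lambda\to0$ and $\lambda T\to\infty$. Here $\varphi$ is the golden ratio and $\delta_K$ is an explicit two-point quantity. The optimum is reached by averaging a run with increasing step sizes. It is not reached by Tikhonov regularization, by the last iterate, or by nonincreasing step sizes. We also find the exact constant under a source condition of any order $\beta>0$. Averaged online gradient descent attains it if $e^\beta<1+2\beta$ and fails to do so if $e^\beta>1+2\beta$.

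**Short Title:** Exact capacity independent bounds

**Keywords and Phrases:** Online learning, reproducing kernel Hilbert space, oracle inequality, minimax constant.

**AMS Subject Classification Numbers:** 68Q32, 62C20, 62G08, 62L20.

## 1 Introduction

Let $\rho$ be a probability measure on $X\times\mathbb R$ with $\int y^2d\rho<\infty$, where $X\subset\mathbb R^d$ is compact. We write $\rho_X$ for its marginal, $\|\cdot\|_\rho$ for the norm of $\mathcal L^2_{\rho_X}$, and $f_\rho(x)=\mathbb E[y|x]$. The *generalization error* of $f$ is
$$\mathcal E(f):=\int(f(x)-y)^2d\rho=\mathcal E(f_\rho)+\|f-f_\rho\|_\rho^2 .$$
Let $K\ne0$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$. Put $K_x:=K(x,\cdot)$ and $\kappa^2:=\max_xK(x,x)$. Given an independent sample $\mathbf z=\{(x_t,y_t)\}_{t=1}^T$ from $\rho$, *online gradient descent* with step sizes $\eta_t$ produces the *learning sequence*
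$$f_1=0,\qquad f_{t+1}=f_t-\eta_t(f_t(x_t)-y_t)K_{x_t}.\tag{1.1}$$

Ying and Pontil [17] proved error bounds for (1.1) which are *capacity independent*: they use no information on the size of $\mathcal H_K$. They compared these with Zhang's bounds for Tikhonov regularization [18] and for averaged gradient descent [19]. Both of Zhang's bounds can be written, for an output $f_{\mathbf z}$, as
$$\mathbb E[\mathcal E(f_{\mathbf z})]\le\Big(1+\frac C{\lambda T}\Big)\mathcal E_\lambda,\qquad \mathcal E_\lambda:=\inf_{f\in\mathcal H_K}\big\{\mathcal E(f)+\lambda\|f\|_K^2\big\}.\tag{1.2}$$
The three methods have the same rates up to a logarithm, and it is argued in [17] that these rates are almost optimal in a capacity independent sense.

Rates therefore cannot decide among the methods. We ask what the *best* capacity independent bound is, constant included, and whether (1.1) attains it. For (1.2) the answer is $C=\varphi^{-5}\kappa^2$, where $\varphi=(1+\sqrt5)/2$ and $\varphi^{-5}=0.0901\ldots$. The smallest constant we know of in earlier work is $\kappa^2$. No algorithm, online or offline, improves on $\varphi^{-5}$, and a single run of (1.1) attains it with step sizes that grow.

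Section 2 states the results and relates them to earlier work. Section 3 gives an error decomposition, and Section 4 studies our step sizes and weights. Upper bounds are proved in Section 5 and lower bounds in Section 6.

## 2 Main results

An *algorithm* $\mathcal A$ is any measurable rule $\mathbf z\mapsto f_{\mathbf z}$. It may depend on $K$, $T$ and the parameters of the problem, and its output need not lie in $\mathcal H_K$. Given $K,\lambda,T$, let $C(\mathcal A)$ be the least $C$ for which (1.2) holds for all $\rho$. An *average* is an output
$$\bar f=\sum_{m=0}^T\alpha_mf_{m+1},\qquad\alpha_m\ge0,\quad\sum_m\alpha_m=1,$$
whose step sizes and weights do not depend on the sample. We also set
$$L_Kf:=\int f(x)K_x\,d\rho_X(x),\qquad\delta_K:=\max_{x,x'\in X}\ \min_{a\in\mathbb R}\|K_x-aK_{x'}\|_K\le\kappa .$$
Thus $\delta_K>0$ as soon as $\dim\mathcal H_K\ge2$. If $K(x,x)\equiv1$, as for the Gaussian kernel, then $\delta_K^2=1-\min K(x,x')^2$.

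We now describe our averages. Let $\beta_0=1.2564\ldots$ be the positive root of $e^\beta=1+2\beta$, and let $0<\beta<\beta_0$. As $k$ runs over $(\beta,\infty)$, the quantity $(1-\beta/k)^k$ increases from $0$ to $e^{-\beta}$. Hence we may define $k$ and $u_*$ by
$$\Big(1-\frac\beta k\Big)^k=\frac1{1+2\beta},\qquad u_*:=\frac\beta{k-\beta}.\tag{2.1}$$
Put
$$\gamma(s):=\frac{s^{k-1}e^{-s}}{\Gamma(k)},\qquad W(s,u):=\int_0^\infty e^{-uv}\gamma(s+v)\,dv,\qquad W_*(s):=W(s,u_*).$$
For $0<\lambda\le\kappa^2$ let $\varepsilon:=\kappa/\sqrt{\lambda T}$ and $N:=(1+\varepsilon)T$. Define $0=s_0<\dots<s_T$ and the step sizes by
$$\int_0^{s_t}W_*(s)\,ds=\frac tN\int_0^\infty W_*(s)\,ds,\qquad\eta_t:=\frac{s_t-s_{t-1}}\lambda .\tag{2.2}$$
Let $s\mapsto f_{[s]}$ be the piecewise linear path with $f_{[s_t]}=f_{t+1}$. The algorithm $\mathcal G(\beta,\lambda)$ returns the average
$$\bar f:=\int_0^{s_T}f_{[s]}\gamma(s)\,ds\Big/\int_0^{s_T}\gamma(s)\,ds .\tag{2.3}$$
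We abbreviate $\mathcal G(\lambda):=\mathcal G(1/(2\varphi),\lambda)$. In this case $k=1/2$ and $u_*=\varphi$, and the step sizes increase because $W_*$ decreases.

### 2.1 Main theorems

Our first bound holds for finite samples.

**Theorem 1.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. If $\lambda\le\kappa^2$ and $\varepsilon\le\varepsilon_0$, then for every $K$ and $\rho$ the output of $\mathcal G(\lambda)$ satisfies*
$$\mathbb E[\mathcal E(\bar f)]\le\inf_{f\in\mathcal H_K}\Big\{\Big(1+\frac{(\varphi^{-5}+c\sqrt\varepsilon)\kappa^2}{\lambda T}\Big)\mathcal E(f)+(1+c\sqrt\varepsilon)\lambda\|f\|_K^2\Big\}.$$

The step sizes and weights depend on $K$ only through $\kappa$. They are nevertheless optimal for each individual kernel.

**Theorem 2.** *Let $K$ be any Mercer kernel with $\delta_K>0$.*

*(a) If $\varphi\lambda\le\delta_K^2$, then every algorithm satisfies*
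$$C(\mathcal A)\ge\frac{\delta_K^2}{\varphi^5+\varphi\delta_K^2/(\lambda T)}.$$

*(b) If $\lambda\to0$ and $\lambda T\to\infty$, then $\mathcal A=\mathcal G((1-\varepsilon^{1/4})\lambda)$ satisfies $C(\mathcal A)\to\varphi^{-5}\delta_K^2$.*

The usual methods miss this constant.

**Theorem 3.** *Let $\delta_K>0$, $\lambda\to0$ and $\lambda T\to\infty$. Then $\liminf C(\mathcal A)/\delta_K^2$ is at least*

*(a) $0.2036$ for the last output $f_{T+1}$, with any deterministic real step sizes;*

*(b) $0.098$ for any average with $\kappa^{-2}\ge\eta_1\ge\dots\ge\eta_T\ge0$;*

*(c) $1/8$ for the Tikhonov estimator $\arg\min_f\{\frac1T\sum_t(f(x_t)-y_t)^2+\mu\|f\|_K^2\}$, with any deterministic $\mu>0$.*

In the last two theorems $\kappa,\sigma,R>0$ are fixed and $T\to\infty$. The symbol $\sup_K$ ranges over all Mercer kernels, on any $X$, with $\max_x K(x,x)=\kappa^2$.

**Theorem 4.** *We have*
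$$\sup_K\ \inf_{\mathcal A}\ \sup_{\rho:\,|y|\le\sigma}\Big\{\mathbb E[\mathcal E(f_{\mathbf z})]-\inf_{\|f\|_K\le R}\mathcal E(f)\Big\}\sim\frac{2\varphi^{-5/2}\kappa\sigma R}{\sqrt T},$$
*and $\mathcal G(\lambda)$ with $\lambda=\varphi^{-5/2}\kappa\sigma/(R\sqrt T)$ attains this value.*

Finally we turn to the source conditions of [17]. For $\beta>0$, let $\mathcal R(\mathcal A,K)$ be the supremum of $\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2$ over all $\rho$ such that $\mathcal E(f_\rho)\le\sigma^2$ and $f_\rho=L_K^\beta g$ with $\|g\|_\rho\le R$. Put
$$\ell:=\Big(\frac{2\beta\kappa^2\sigma^2}{R^2T}\Big)^{1/(1+2\beta)},\qquad\Lambda_T:=\frac{R^2\ell^{2\beta}}{1+2\beta}.\tag{2.4}$$

**Theorem 5.** *(a) For every $\beta>0$, $\ \sup_K\inf_{\mathcal A}\mathcal R(\mathcal A,K)\sim\Lambda_T$.*

*(b) If $\beta<\beta_0$, then $\sup_K\mathcal R(\mathcal G(\beta,\ell/u_*),K)\sim\Lambda_T$.*

*(c) If $\beta>\beta_0$, there is a kernel for which every sequence of averages with step sizes in $[0,\kappa^{-2}]$ has $\liminf\mathcal R(\mathcal A,K)/\Lambda_T>1$.*

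### 2.2 Comparisons and discussions

First, consider (1.2). In the form quoted in [17], the bounds of [18] and [19] give $C\sim4\kappa^2$ and $C\sim\kappa^2$. The value $\kappa^2$ also follows by averaging from the cumulative loss bound of Cesa-Bianchi, Long and Warmuth [3]. The more recent bound of Mourtada and Rosasco [9] assumes a well-specified model, and its noise term again has capacity independent constant $\kappa^2$. Theorem 1 gains the factor $\varphi^5\approx11.09$, and Theorem 2 shows that nothing more can be gained.

Second, for bounded outputs the order $\kappa\sigma R/\sqrt T$ is known to be optimal when the dimension is unrestricted; see Shamir [13], and [14] for refinements. Vovk [15], following [3], showed that $2$ is the exact constant for the average regret on arbitrary sequences. By Theorem 4, the constant for learning from independent samples is $0.6005\ldots$. A guarantee obtained from a worst-case regret bound therefore asks for eleven times more samples than necessary.

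Third, optimal rates under source conditions and eigenvalue decay have been studied in [2] for Tikhonov regularization and in [4, 5] for (1.1). Instance-wise comparisons of gradient methods with ridge regression, up to constant or logarithmic factors, appear in [6, 16]. Exact minimax values are known for fixed ellipsoids [11], unconstrained linear regression [8] and inner product kernels on high-dimensional spheres [7]. We are not aware of such a result in the capacity independent setting. It is observed in [17] that the rate of (1.1) does not saturate as $\beta$ grows. Theorem 5 shows that optimality of the constant does stop, at $\beta_0$.

We borrow three ideas. The martingale decomposition in Section 3 is that of [17]. Neu and Rosasco [10] interpret an average as a random stopping time, and show that geometric weights reproduce Tikhonov regularization in the mean. In the same way, gamma weights give the iterated Tikhonov filter $(1+u)^{-k}$. Our lower bounds for arbitrary algorithms follow Pinsker's Bayesian method [11].

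The golden ratio arises as follows. Suppose an estimator leaves a fraction $r$ of the signal unlearned at an eigenvalue $u\lambda$ of $L_K$. Then (1.2) forces $r\le(1+u)^{-1/2}$, while the variance costs $(1-r)^2/u$. The maximum of $(1-(1+u)^{-1/2})^2/u$ is $\varphi^{-5}$, reached at $u=\varphi$. The step sizes (2.2) make the samples count equally at this one eigenvalue. They count unequally at the others, and the main work (Lemma 3) is to show that the resulting loss never creates a higher maximum.

Our step sizes depend on $T$, and all bounds are in expectation. Theorems 2(a), 3 and 5(c) use noise concentrated on a rare input, which the moment assumption of [17] permits. We do not claim that the numbers in Theorem 3 are sharp, and we do not determine the best $C$ when $\lambda T$ stays bounded.

## 3 Error decomposition and basic estimates

The operator $L_K$ is self-adjoint on both $\mathcal L^2_{\rho_X}$ and $\mathcal H_K$, with spectrum in $[0,\kappa^2]$. For $f\in\mathcal H_K$ we have $\|f\|_\rho^2=\langle f,L_Kf\rangle_K$. Fix $\lambda>0$ and any average, and put
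$$A:=L_K/\lambda,\qquad h_t:=\lambda\eta_t,\qquad s_t:=h_1+\dots+h_t,\qquad\omega_j^m(u):=\prod_{i=j}^m(1-h_iu),$$
$$r_T(u):=\sum_m\alpha_m\omega_1^m(u),\qquad w_t(u):=h_t\sum_{m\ge t}\alpha_m\omega_{t+1}^m(u),\qquad q_t(x):=\langle K_x,Aw_t(A)^2K_x\rangle_K .$$
Empty products equal one. Telescoping $\omega_1^m(u)-\omega_1^m(v)$ gives
$$(v-u)\sum_t\omega_1^{t-1}(v)w_t(u)=r_T(u)-r_T(v).\tag{3.1}$$
With $v=0$, the Cauchy–Schwarz inequality yields
$$Tu\sum_tw_t(u)^2\ge\frac{(1-r_T(u))^2}u,\qquad u>0.\tag{3.2}$$

**Lemma 1.** *We have $\mathbb E\|\bar f-f_\rho\|_\rho^2=\|r_T(A)f_\rho\|_\rho^2+\mathcal S$, where the sample error $\mathcal S$ satisfies*
$$\frac1\lambda\sum_t\int(y-f_\rho(x))^2q_t(x)\,d\rho\ \le\ \mathcal S\ \le\ \frac1\lambda\sum_t\mathbb E\int(y-f_t(x))^2q_t(x)\,d\rho .$$

*Proof.* The vectors $\mathcal B_t:=(y_t-f_t(x_t))K_{x_t}+L_K(f_t-f_\rho)$ are martingale differences, and
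$$f_{t+1}-f_\rho=(I-h_tA)(f_t-f_\rho)+\eta_t\mathcal B_t.\tag{3.3}$$
Hence $\bar f-f_\rho=-r_T(A)f_\rho+\lambda^{-1}\sum_tw_t(A)\mathcal B_t$. By orthogonality, the identity holds with $\mathcal S=\lambda^{-1}\sum_t\mathbb E\langle\mathcal B_t,Aw_t(A)^2\mathcal B_t\rangle_K$.

Given the past, the covariance of $\mathcal B_t$ is at most the second moment of $(y_t-f_t(x_t))K_{x_t}$. It is at least the mean of the covariance given also $x_t$, which is the second moment of $(y_t-f_\rho(x_t))K_{x_t}$. $\square$

By (3.3), $\mathbb Ef_t=f_\rho-\omega_1^{t-1}(A)f_\rho$. The next lemma controls $D_t:=\mathbb E\|f_t-\mathbb Ef_t\|_\rho^2$.

**Lemma 2.** *If $0\le\kappa^2\eta_t\le1/2$ and $b_1\ge\dots\ge b_T\ge0$, then*
$$\sum_tb_t\eta_tD_t\le\kappa^2\sum_tb_t\eta_t^2\,\mathcal E(\mathbb Ef_t).$$

*Proof.* Let $d_t:=\mathbb E\|f_t-\mathbb Ef_t\|_K^2$. We have $(I-\eta_tL_K)^2\le I-\frac32\eta_tL_K$ and $\mathbb E\|\mathcal B_t\|_K^2\le\kappa^2(\mathcal E(\mathbb Ef_t)+D_t)$. So (3.3) gives
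$$d_{t+1}\le d_t-\eta_tD_t+\kappa^2\eta_t^2\mathcal E(\mathbb Ef_t).$$
Multiply by $b_t$ and sum. Since $d_1=0$, summation by parts gives $\sum_tb_t(d_t-d_{t+1})\le0$. $\square$

## 4 Step sizes and weights

This section concerns $\mathcal G(\beta,\lambda)$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\beta$. For $u>-1$ write $\xi:=1+u$, and let $\xi_*:=1+u_*$. A change of variables gives
$$W(s,u)=\frac{e^{-s}}{\Gamma(k)}\int_0^\infty e^{-v}\,\xi^{-1}(s+v/\xi)^{k-1}dv.\tag{4.1}$$
Define
$$r(u):=\int_0^\infty e^{-us}\gamma(s)\,ds=\xi^{-k},\qquad G(u):=\int_0^\infty W(s,u)\,ds=\frac{1-r(u)}u .$$
By (2.1), $r(u_*)=1/(1+2\beta)$ and $-u_*r'(u_*)=\beta r(u_*)$. It follows that
$$\max_{u\ge0}u^\beta r(u)=\frac{u_*^\beta}{1+2\beta},\qquad G(u_*)+2u_*G'(u_*)=0.\tag{4.2}$$
The sample error will be governed by
$$V(u):=uG(u_*)\int_0^\infty\frac{W(s,u)^2}{W_*(s)}\,ds,\qquad V_*:=V(u_*)=\frac{(2\beta)^2}{(1+2\beta)^2u_*}.$$
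For $\beta=1/(2\varphi)$ we have $V_*=\varphi^{-5}$.

**Lemma 3.** *For all $u\ge0$, $V(u)\le V_*$.*

*Proof.* Let $F_*:=u_*G(u_*)\in(0,1)$. We bound $u\int W(s,u)^2W_*(s)^{-1}ds$ by an explicit function $F(u)$, and then show that $F\le F_*$.

Suppose first that $k\ge1$. The integrand in (4.1) is log-convex in $\ln\xi$, and hence so is $W$. With $\tilde u:=\xi^2/\xi_*-1$, this gives $W(s,u)^2\le W_*(s)W(s,\tilde u)$. So we may take $F(u):=uG(\tilde u)$. Then
$$\tilde u\,(F(u)-F_*)=-\frac{F_*}{\xi_*}\xi^2+\xi-(1-F_*)-\xi_*^k\xi^{1-2k}+\xi_*^k\xi^{-2k}.\tag{4.3}$$

Suppose next that $k<1$. Since $s^{k-1}=\Gamma(1-k)^{-1}\int_0^\infty e^{-sv}v^{-k}dv$, we can write $\gamma(s)=\int\mu e^{-\mu s}d\nu(\mu)$ for a probability measure $\nu$ on $(1,\infty)$. Therefore
$$W(s,u)=\int\frac{\mu e^{-\mu s}}{\mu+u}\,d\nu,\qquad G(u)=\int\frac{d\nu}{\mu+u}.$$
The Cauchy–Schwarz inequality in $\nu$, followed by integration in $s$, gives
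$$\int_0^\infty\frac{W(s,u)^2}{W_*(s)}\,ds\le\int\frac{\mu+u_*}{(\mu+u)^2}\,d\nu=G(u)+(u-u_*)G'(u).$$
Let $F(u)$ be $u$ times the right-hand side, so that $F(u)=u_*G(u)-(u-u_*)r'(u)$. Then
$$u\,(F(u)-F_*)=-F_*\xi+k\xi^{1-k}+(u_*+F_*)-(u_*+k+k\xi_*)\xi^{-k}+k\xi_*\xi^{-k-1}.\tag{4.4}$$

In both cases $F$ is analytic for $\xi>0$, with $F(0)=0$ and $F(u_*)=F_*$. Also $F'(u_*)=0$ by (4.2). In (4.3) and in (4.4), the exponents decrease and the coefficients change sign three times. By Descartes' rule for real exponents [12, Part V, No. 77], each expression has at most three zeros in $\xi>0$, counted with multiplicity. One zero comes from the factor $\tilde u$ or $u$. So the zero of $F-F_*$ at $u_*$ is exactly double, and there is no other. Hence $F-F_*$ does not change sign, and it is negative at $u=0$. $\square$

Put $I_t:=[s_{t-1},s_t]$, $\theta:=\min\{k,1/2\}$ and $a_t:=(t/T)^{2\theta-1}$. The sequence $a_t$ is nonincreasing, and $\sum_ta_t\lesssim T$. The following estimates are proved in the Appendix.

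**Lemma 4.** *Let $\lambda\le\kappa^2$ and $\varepsilon\le1$. Then*
$$h_t\asymp\frac1{N-t},\quad\kappa^2\eta_t\lesssim\varepsilon,\quad s_t\gtrsim\frac tT,\quad s_T\lesssim\ln\Big(1+\frac1\varepsilon\Big),\quad\int_{s_T}^\infty(1+s)\gamma(s)\,ds\lesssim\sqrt\varepsilon,\tag{4.5}$$
*and, for $u\ge0$,*
$$u\Big(\int_{I_t}W(s,u)\,ds\Big)^2\lesssim\frac{a_t}{T^2},\qquad V(u)\lesssim(1+u)^{-\theta}.\tag{4.6}$$

From now on, $\varepsilon$ is so small that $\kappa^2\eta_t\le1/2$ and $M:=\int_0^{s_T}\gamma\ge1/2$.

**Lemma 5.** *For $0\le u\le\kappa^2/\lambda$ we have*
$$0\le r_T(u)\le r(u)\Big(1+O(\sqrt\varepsilon)\frac u{1+u}\Big),\tag{4.7}$$
$$u\sum_tw_t(u)^2\le(1+O(\sqrt\varepsilon))\frac{V(u)}T,\qquad uw_t(u)^2\lesssim\frac{a_t}{T^2}.\tag{4.8}$$

*Proof.* Let $h_t(s)$ be the length of $I_t\cap[0,s]$. By (2.3), $r_T(u)$ and $w_t(u)$ are the means, under the density $\gamma/M$ on $[0,s_T]$, of
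$$\prod_j(1-h_j(s)u)\qquad\text{and}\qquad h_t(s)\prod_{j>t}(1-h_j(s)u).$$
Indeed, both expressions are affine on each $I_m$ and take the required values at the points $s_m$. All factors are nonnegative.

The first expression is at most $e^{-us}$. Thus
$$r_T(u)\le r(u)+\frac1M\int_{s_T}^\infty(r(u)-e^{-us})\gamma(s)\,ds.$$
Now $r(u)-e^{-us}\le r(u)(1-e^{-us})\le r(u)(1+s)\frac u{1+u}$, so (4.7) follows from (4.5).

The second expression is at most $e^{uh_t}\int_{I_t\cap[0,s]}e^{-u(s-s')}ds'$, and $uh_t\le\kappa^2\eta_t\lesssim\varepsilon$. Integrating against $\gamma/M$ gives
$$0\le w_t(u)\le(1+O(\sqrt\varepsilon))\int_{I_t}W(s',u)\,ds'.$$
The second bound in (4.8) now follows from (4.6). The first follows from the Cauchy–Schwarz inequality, because $\int_{I_t}W_*=G(u_*)/N$. $\square$

We can now bound the sample error. Let $\Theta:=\sup_x\langle K_x,V(A)K_x\rangle_K$. By Lemma 3, $\Theta\le V_*\kappa^2$.

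**Proposition 1.** *For every $g\in\mathcal L^2_{\rho_X}$,*
$$\mathcal S\le\frac{\Theta+O(\sqrt\varepsilon)\kappa^2}{\lambda T}\,\mathcal E(g)+\frac{O(\varepsilon^{3/2})}T\sum_ta_t\|\mathbb Ef_t-g\|_\rho^2 .$$

*Proof.* Insert $(y-f_t)^2\le(1+\sqrt\varepsilon)(y-g)^2+2\varepsilon^{-1/2}(f_t-g)^2$ into Lemma 1. By (4.8) and $\kappa^2/(\lambda T)=\varepsilon^2$,
$$\mathcal S\le\frac{(1+O(\sqrt\varepsilon))\Theta}{\lambda T}\mathcal E(g)+\frac{O(\varepsilon^{3/2})}T\sum_ta_t\big(\|\mathbb Ef_t-g\|_\rho^2+D_t\big).$$
Apply Lemma 2 with $b_t=\lambda(N-t)a_t$. By (4.5), $b_t\eta_t\asymp a_t$, and so
$$\sum_ta_tD_t\lesssim\varepsilon\sum_ta_t\mathcal E(\mathbb Ef_t)\lesssim\varepsilon T\mathcal E(g)+\varepsilon\sum_ta_t\|\mathbb Ef_t-g\|_\rho^2.$$
Substituting this bound proves the claim. $\square$

## 5 Error bounds

### 5.1 Bounds without a source condition

*Proof of Theorem 1.* Here $k=1/2$ and $a_t=1$. Let $\pi$ be the spectral measure of $A$ on $\mathcal L^2_{\rho_X}$ associated with $f_\rho$. The infimum in (1.2) is attained at $f_\lambda=A(I+A)^{-1}f_\rho$, and
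$$\mathcal E_\lambda=\mathcal E(f_\rho)+\int\frac{d\pi(u)}{1+u}.\tag{5.1}$$
Put $P:=\int u(1+u)^{-2}d\pi(u)$. For $0\le\zeta<1$, the same formula gives
$$\mathcal E_{\lambda/(1-\zeta)}=\mathcal E(f_\rho)+\int\frac{d\pi(u)}{1+(1-\zeta)u}\ge\mathcal E_\lambda+\zeta P.\tag{5.2}$$
By (4.7), $\ \mathcal E(f_\rho)+\|r_T(A)f_\rho\|_\rho^2\le\mathcal E_\lambda+O(\sqrt\varepsilon)P$.

We use Proposition 1 with $g=f_\lambda$. Note that
$$\|\mathbb Ef_t-f_\lambda\|_\rho^2=\int\Big(\frac1{1+u}-\omega_1^{t-1}(u)\Big)^2d\pi(u),$$
and that both terms in the bracket lie in $[0,1]$. For $u\le1$ the integrand is at most $u(1+s_T)$. For $u\ge1$ it is at most $(1+u)^{-2}+\omega_1^{t-1}(u)$, and
$$\frac1T\sum_t\omega_1^{t-1}(u)\lesssim\sum_th_t\omega_1^{t-1}(u)\le\frac1u .$$
Consequently $T^{-1}\sum_t\|\mathbb Ef_t-f_\lambda\|_\rho^2\lesssim(1+s_T)P\lesssim P/\varepsilon$.

Since $\mathcal E(f_\lambda)\le\mathcal E_\lambda$, Lemma 1 and (5.2) now give, with $\zeta$ an absolute multiple of $\sqrt\varepsilon$,
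$$\mathbb E[\mathcal E(\bar f)]\le\mathcal E_\lambda+\zeta P+\frac{\Theta+\zeta\kappa^2}{\lambda T}\mathcal E_\lambda\le\Big(1+\frac{\Theta+\zeta\kappa^2}{\lambda T}\Big)\mathcal E_{\lambda/(1-\zeta)}.\tag{5.3}$$
The theorem follows from $\Theta\le\varphi^{-5}\kappa^2$. $\square$

*Proof of Theorem 2(b).* Apply (5.3) with $(1-\varepsilon^{1/4})\lambda$ in place of $\lambda$. For small $\varepsilon$ the last factor is at most $\mathcal E_\lambda$. In view of part (a), proved in Section 6, it suffices to show that
$$\limsup_{\lambda\to0}\ \sup_\rho\Theta\le V_*\delta_K^2.\tag{5.4}$$
If some $K_{x'}$ vanishes, then $\delta_K=\kappa$ and there is nothing to prove. So let $\kappa_0:=\min_x\|K_x\|_K>0$.

Given $\tau>0$, partition $X$ into $n$ Borel sets on each of which $\|K_x-K_{x'}\|_K\le\tau$. One of them, $U$, has $\rho_X(U)\ge1/n$. Choose $x'\in U$ and let $g:=L_K1_U/\rho_X(U)$. Then $\|g-K_{x'}\|_K\le\tau$, and by (4.6),
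$$\langle g,V(A)g\rangle_K=\frac{\langle1_U,L_KV(A)1_U\rangle_\rho}{\rho_X(U)^2}\le n\sup_{0\le v\le\kappa^2}vV(v/\lambda)\lesssim n\kappa\sqrt\lambda .$$
Each $K_x$ is within $\delta_K$ of its projection $aK_{x'}$, where $|a|\le\kappa/\kappa_0$. Therefore
$$\|V(A)^{1/2}K_x\|_K\le\sqrt{V_*}\,\delta_K+\frac\kappa{\kappa_0}\Big(\sqrt{V_*}\,\tau+O\big(\sqrt{n\kappa}\,\lambda^{1/4}\big)\Big).$$
The right-hand side does not depend on $\rho$. Letting $\lambda\to0$ and then $\tau\to0$ proves (5.4). $\square$

*Proof of the upper bound in Theorem 4.* We have $\inf_{\|f\|_K\le R}\mathcal E(f)\le\mathcal E(0)\le\sigma^2$. So Theorem 1 bounds the excess error by $(1+o(1))\big(\varphi^{-5}\kappa^2\sigma^2/(\lambda T)+\lambda R^2\big)$. Substituting the stated $\lambda$ gives the result. $\square$

### 5.2 Bounds under a source condition

In this subsection constants may also depend on $\kappa,\sigma,R$. By (2.4),
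$$\frac{R^2\ell^{2\beta}}{(1+2\beta)^2}+\frac{(2\beta)^2}{(1+2\beta)^2}\cdot\frac{\kappa^2\sigma^2}{\ell T}=\Lambda_T.\tag{5.5}$$

*Proof of the upper bound in Theorem 5(b).* Let $\lambda=\ell/u_*$, so that $\varepsilon\asymp\lambda^\beta$. By (4.2) and (4.7), $\|r_T(A)f_\rho\|_\rho^2$ is at most $1+o(1)$ times the first term of (5.5).

Apply Proposition 1 with $g=f_\rho$. Its main term is at most $1+o(1)$ times the second term of (5.5). For the remainder, (4.5) gives
$$\|\mathbb Ef_t-f_\rho\|_\rho\le R\sup_{0\le v\le\kappa^2}v^\beta e^{1-vs_t/\lambda}\lesssim(\lambda T/t)^{\beta/3}.$$
Since $\beta/3<\theta$, we have $\sum_ta_t(T/t)^{2\beta/3}\lesssim T$. The remainder is therefore $O(\varepsilon^{3/2}\lambda^{2\beta/3})=o(\lambda^{2\beta})=o(\Lambda_T)$. $\square$

*Proof of the upper bound in Theorem 5(a).* It remains to treat $\beta\ge\beta_0$, for which we use an offline estimator. Let $\hat L:=T^{-1}\sum_tK_{x_t}\otimes K_{x_t}$, and set
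$$\psi(v):=\min\Big\{1,\frac{(\ell/v)^\beta}{1+2\beta}\Big\},\qquad\chi(v):=\frac{1-\psi(v)}v,\qquad f_{\mathbf z}:=\chi(\hat L)\frac1T\sum_ty_tK_{x_t},$$
with $\psi(0)=1$ and $\chi(0)=0$. Then $\chi\lesssim1/\ell$, and $v^a\psi(v)\lesssim\ell^a$ for $0\le a\le\beta$. The weighted arithmetic–geometric mean inequality gives $v\chi(v)^2\le(2\beta)^2/((1+2\beta)^2\ell)$.

Put $b:=\beta-1/2>0$, so that $f_\rho=L_K^bg$ with $\|g\|_K\le R$. We have
$$f_{\mathbf z}-f_\rho=-\psi(\hat L)f_\rho+\chi(\hat L)\mathcal N,\qquad\mathcal N:=\frac1T\sum_t(y_t-f_\rho(x_t))K_{x_t}.$$
Since $\mathcal N$ is centered given the inputs, the two terms are orthogonal in expectation.

Let $\Delta$ be the Hilbert–Schmidt norm of $\hat L-L_K$, a mean of independent bounded centered terms. Then $(\mathbb E\Delta^4)^{1/4}$ and $\mathbb E[\Delta|x_t]$ are $O(T^{-1/2})=O(\ell^{1+b})$. We also have
$$\|f\|_\rho^2\le\langle f,(\hat L+\Delta)f\rangle_K,\qquad\mathbb E\big[\|\mathcal N\|_K^2\,\big|\,x_1,\dots,x_T\big]\le\frac{\kappa^2}{T^2}\sum_t\operatorname{Var}(y_t|x_t).$$
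It follows that
$$\mathbb E\|\chi(\hat L)\mathcal N\|_\rho^2\le\Big(\frac{(2\beta)^2}{(1+2\beta)^2\ell}+O(\ell^{b-1})\Big)\frac{\kappa^2\sigma^2}T .$$

Next, $\|L_K^b-\hat L^b\|\lesssim\Delta^{\min\{b,1\}}$. For $b\le1$ this follows from the inequality $\|B_1^b-B_2^b\|\le\|B_1-B_2\|^b$ for positive operators [1, Theorem X.1.1]. For $b>1$ it holds because Lipschitz functions are Lipschitz in the Hilbert–Schmidt norm. Replacing $L_K^b$ by $\hat L^b$, we obtain
$$\|\psi(\hat L)f_\rho\|_\rho\le\frac{R\ell^\beta}{1+2\beta}+O\Big(\sqrt\Delta\,\ell^b+(\sqrt\ell+\sqrt\Delta)\Delta^{\min\{b,1\}}\Big).$$
The last term is $o(\ell^\beta)$ in root mean square. Now (5.5) completes the proof. $\square$

## 6 Lower bounds

### 6.1 A fixed kernel

Write $\delta=\delta_K$, and choose $x_+,x_-$ such that $K_{x_+}$ is at distance $\delta$ from the span of $K_{x_-}$. Rescaling the orthogonal component gives $h\in\mathcal H_K$ with $h(x_-)=0$, $h(x_+)=1$ and $\|h\|_K=1/\delta$.

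We use distributions in which $x=x_+$ with probability $p$ and $x=x_-$ otherwise. Suppose that $y=0$ at $x_-$ and that $y\sim N(m,\sigma^2)$ at $x_+$. Minimizing over multiples of $h$ shows that
$$\mathcal E_\lambda\le p\Big(\sigma^2+\frac{m^2}{1+u}\Big)\qquad\text{if }p=u\lambda/\delta^2.\tag{6.1}$$
On the other hand, every function $f$ has $\mathcal E(f)\ge p(\sigma^2+(f(x_+)-m)^2)$.

*Proof of Theorem 2(a).* Take $u=\varphi$ and $\sigma=1$, and draw $m$ from $N(0,\tau)$ with $\tau=1/(\varphi pT)$. If $n$ inputs equal $x_+$, the posterior variance of $m$ is $\tau/(1+n\tau)$. By Jensen's inequality, its mean is at least $\tau/(1+pT\tau)=\tau/\varphi$. Averaging (1.2) over $m$ gives
$$1+\frac\tau\varphi\le\Big(1+\frac{C(\mathcal A)}{\lambda T}\Big)\Big(1+\frac\tau{\varphi^2}\Big).$$
This is the claim, since $\varphi^{-1}-\varphi^{-2}=\varphi^{-3}$ and $1/\tau=\varphi^2\lambda T/\delta^2$. $\square$

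*Proof of Theorem 3.* Passing to a subsequence, assume that $C(\mathcal A)/\delta^2\to C<\infty$. We first show that, for averages,
$$r_T(u)^2\le\frac{1+o(1)}{1+u},\qquad Tu\sum_tw_t(u)^2\le C+o(1),\tag{6.2}$$
uniformly for $u$ in bounded subsets of $(0,\infty)$.

Consider $L_K$ on the span of $K_{x_+}$ and $K_{x_-}$. Its least eigenvalue is continuous in $p$ and positive for $0<p<1$. At $p=0$ it is a simple eigenvalue equal to zero, with eigenvector $h$. Choose the least $p$ for which this eigenvalue equals $u\lambda$. Then $p\to0$ uniformly, so the unit eigenvector $g$ satisfies $g(x_+)^2\to\delta^2$.

For the noiseless outputs $y=g(x)$, Lemma 1 and (5.1) give the first bound in (6.2). For the Gaussian outputs with $m=0$ and $\sigma=1$, we have $\mathcal E_\lambda=\mathcal E(f_\rho)=p$, while Lemma 1 gives $\mathcal S\ge p\lambda^{-1}g(x_+)^2u\sum_tw_t(u)^2$. This proves the second bound.

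(a) Here $r_T=\omega_1^T$ is a product of real linear factors. Fix $0<v<u$. If $r_T$ has a zero in $(0,u]$, then (3.2) and (6.2) give $C+o(1)\ge1/u$. Otherwise $\ln r_T$ is concave on $[0,u]$ and vanishes at $0$, so
$$r_T(u)\le r_T(v)^{u/v}\le(1+v)^{-u/(2v)}+o(1).$$
In either case $C\ge(1-(1+v)^{-u/(2v)})^2/u$. Letting $v\to0$ and taking $u=5/2$ gives $C\ge\frac25(1-e^{-5/4})^2>0.2036$.

(b) Now $0\le h_t\le\lambda/\kappa^2\to0$, so $1-vs_m\le\omega_1^m(v)\le e^{-vs_m}$ eventually, for each fixed $v>0$. Put $\bar s:=\sum_m\alpha_ms_m$. Then $r_T(v)\ge1-v\bar s$, and (6.2) with $v\to0$ gives $\liminf\bar s\ge1/2$.

If $s_T\le1$ along a subsequence, then $1-r_T(1)\ge(1-e^{-1})\bar s$ there. By (3.2) and (6.2), $C\ge(1-e^{-1})^2/4>0.099$.

Otherwise $s_t\ge t/T$ eventually, because the step sizes do not increase. Put $c_t:=1+2\omega_1^{t-1}(15)$. Then
$$\frac1T\sum_tc_t^2\le\int_0^1(1+2e^{-15s})^2ds+o(1)\le\frac75+o(1).$$
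Take $u=16/9$. By (6.2), $r_T(u)\le\frac35+o(1)$ and $r_T(15)\le\frac14+o(1)$. So (3.1) gives
$$\sum_tc_tw_t(u)=\frac9{16}-\Big(\frac9{16}-\frac{18}{119}\Big)r_T(u)-\frac{18}{119}r_T(15)\ge\frac9{40}+\frac9{170}-o(1).$$
By the Cauchy–Schwarz inequality and (6.2), $C\ge\frac{16}9\cdot\frac57\big(\frac9{40}+\frac9{170}\big)^2>0.098$.

(c) Fix $u>0$ and let $p=u\lambda/\delta^2$. Suppose that $n=\hat pT$ inputs equal $x_+$, with mean output $\bar y$. Since $pT\to\infty$, we have $\hat p/p\to1$ in probability. For $0<n<T$, solving the two-point problem gives
$$f_{\mathbf z}(x_+)=\frac{\hat pH}{\hat pH+\mu}\,\bar y,\qquad H:=K(x_+,x_+)-\frac{K(x_+,x_-)^2}{K(x_-,x_-)+\mu/(1-\hat p)}\in[\delta^2,\kappa^2].$$
Pass to a subsequence on which $\mu/\lambda\to\nu\in[0,\infty]$. Taking $m=1$ and $\sigma=0$ in (6.1) gives
$$\mathbb E(1-f_{\mathbf z}(x_+))^2\le\frac{1+o(1)}{1+u}.$$
This forces $\nu<\infty$, so $\mu\to0$ and $H\to\delta^2$ in probability. It then gives $\nu^2/(u+\nu)^2\le1/(1+u)$ for all $u>0$, whence $\nu\le2$.

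Now take $m=0$ and $\sigma=1$. Then $C(\mathcal A)\ge\lambda T\,\mathbb E[f_{\mathbf z}(x_+)^2]$ and $\mathbb E[\bar y^2|n]=1/n$. Fatou's lemma yields $C\ge u/(u+\nu)^2$, which is at least $1/8$ at $u=2$. $\square$

### 6.2 The least favorable kernels

On $X=[0,1]$ consider the Mercer kernel $K^{(n)}(x,x'):=\kappa^2(1-n|x-x'|)_+$. Its sections at the points $1/n,2/n,\dots,1$ are orthogonal. If $\rho_X$ is uniform on these points, then $L_K=(\kappa^2/n)I$ on $\mathcal L^2_{\rho_X}$.

**Lemma 6.** *Fix $b>0$, and let $n\to\infty$ with $n/T\to0$. There is a prior on distributions with this marginal and $|y|=\sigma$, and a number $\tau\sim b\sigma^2n/T$, with the following properties. Under the prior, $\|f_\rho\|_\rho^2/\tau\to1$ in mean square, and every algorithm has $\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\ge\tau/(1+b)$.*

*Proof.* Let the probabilities of $y=\sigma$ at the $n$ points be independent $\mathrm{Beta}(a/2,a/2)$ variables, where $a:=T/(bn)$. Each $f_\rho(i/n)$ has mean zero, variance $\tau:=\sigma^2/(a+1)$ and fourth moment at most $3\tau^2$. This gives the first property. After $j$ observations at a point, the expected posterior variance is $\tau a/(a+j)$. This is convex in $j$, and $\mathbb Ej=T/n=ab$, which gives the second. $\square$

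*Proof of the lower bound in Theorem 4.* Let $l:=\varphi^{-3/2}\kappa\sigma/(R\sqrt T)$. Apply Lemma 6 with $n=\lfloor\kappa^2/l\rfloor$ and $b=1/\varphi$, so that $\tau\sim\varphi^2R^2l$. We have
$$\inf_{\|f\|_K\le R}\|f-f_\rho\|_\rho^2=\big(\|f_\rho\|_\rho-R\kappa/\sqrt n\big)_+^2,$$
and the prior mean of this quantity is asymptotic to $(\varphi-1)^2R^2l=\varphi^{-2}R^2l$. The mean excess error is therefore at least $(\varphi-\varphi^{-2}-o(1))R^2l$. Since $\varphi-\varphi^{-2}=2/\varphi$, this is the claim. $\square$

*Proof of the lower bounds in Theorem 5(a) and (b).* Apply Lemma 6 with $n=\lfloor\kappa^2/\ell\rfloor$ and $b<2\beta$, so that $\tau\sim bR^2\ell^{2\beta}/(2\beta)$. The source condition holds on the event $\|f_\rho\|_\rho\le R\ell^\beta$, whose prior probability tends to one.

Project $f_{\mathbf z}$ onto the ball of radius $R\ell^\beta$ in $\mathcal L^2_{\rho_X}$. On that event the error does not increase. Off the event the squared error is at most $4\|f_\rho\|_\rho^2$, which contributes $o(\tau)$ in mean. Hence $\mathcal R(\mathcal A,K^{(n)})\ge(1-o(1))\tau/(1+b)$. Letting $b\to2\beta$ gives $\Lambda_T$. $\square$

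*Proof of Theorem 5(c).* Take $K=K^{(3)}$, and use the notation of Section 3 with $\lambda=\ell$. Fix $v\ge1$. Give the first two points masses $v\ell/\kappa^2$ and $\ell/\kappa^2$, and give the third the rest. Let $f_\rho$ be supported on the first point, with $\|f_\rho\|_\rho=R(v\ell)^\beta$. Place all the noise on the second point, with $\mathcal E(f_\rho)=\sigma^2$. Lemma 1 and (3.2) give
$$\frac{\mathcal R(\mathcal A,K)}{\Lambda_T}\ge(1+2\beta)\Big(v^{2\beta}r_T(v)^2+\frac{(1-r_T(1))^2}{2\beta}\Big).\tag{6.3}$$
Suppose that the left-hand side is at most $1+o(1)$ along a subsequence. For $v=1$ the right-hand side is a quadratic in $r_T(1)$ with minimum $1$ at $1/(1+2\beta)$. So $r_T(1)\to1/(1+2\beta)$.

For any $v'>v$ we eventually have $1-vh_t\ge(1-h_t)^{v'}$, because $0\le h_t\le\ell/\kappa^2\to0$. Jensen's inequality then gives $r_T(v)\ge r_T(1)^{v'}$. Returning to (6.3), we obtain
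$$v^\beta(1+2\beta)^{-v}\le(1+2\beta)^{-1}\qquad\text{for all }v\ge1.$$
Differentiating at $v=1$ gives $\beta\le\ln(1+2\beta)$, that is, $\beta\le\beta_0$. $\square$

## References

[1] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[2] A. Caponnetto and E. De Vito, Optimal rates for the regularized least-squares algorithm, *Found. Comput. Math.* **7** (2007), 331–368.

[3] N. Cesa-Bianchi, P. Long, and M. K. Warmuth, Worst-case quadratic loss bounds for prediction using linear functions and gradient descent, *IEEE Trans. Neural Networks* **7** (1996), 604–619.

[4] A. Dieuleveut and F. Bach, Nonparametric stochastic approximation with large step-sizes, *Ann. Statist.* **44** (2016), 1363–1399.

[5] Z.-C. Guo and L. Shi, Fast and strong convergence of online learning algorithms, arXiv:1710.03600.

[6] N. Kahalé, Stochastic gradient descent with initial regularization, arXiv:2608.22953.

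[7] W. Lu, J. Ding, H. Zhang, and Q. Lin, On the Pinsker bound of inner product kernel regression in large dimensions, arXiv:2409.00915.

[8] J. Mourtada, Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices, arXiv:1912.10754.

[9] J. Mourtada and L. Rosasco, An elementary analysis of ridge regression with random design, arXiv:2203.08564.

[10] G. Neu and L. Rosasco, Iterate averaging as regularization for stochastic gradient descent, arXiv:1802.08009.

[11] M. S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, *Problems Inform. Transmission* **16** (1980), 120–133.

[12] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*, Springer, Berlin, 1976.

[13] O. Shamir, The sample complexity of learning linear predictors with the squared loss, arXiv:1406.5143.

[14] T. Vaškevičius and N. Zhivotovskiy, Suboptimality of constrained least squares and improvements via non-linear predictors, arXiv:2009.09304.

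[15] V. Vovk, On-line regression competitive with reproducing kernel Hilbert spaces, arXiv:cs/0511058.

[16] J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee, and B. Yu, Risk comparisons in linear regression: implicit regularization dominates explicit regularization, arXiv:2509.17251.

[17] Y. Ying and M. Pontil, Online gradient descent learning algorithms, *Found. Comput. Math.* **8** (2008), 561–596.

[18] T. Zhang, Leave-one-out bounds for kernel methods, *Neural Comput.* **15** (2003), 1397–1437.

[19] T. Zhang, Solving large scale linear prediction problems using stochastic gradient descent algorithms, *Proc. 21st International Conference on Machine Learning*, 2004.

## Appendix: Proof of Lemma 4

For fixed $u$, formula (4.1) shows that $W(\cdot,u)$ is positive and continuous on $[0,\infty)$, and that $W(s,u)\sim\gamma(s)/(1+u)$ as $s\to\infty$. Hence
$$W_*(s)\asymp W(s,0)\asymp\int_s^\infty W_*\asymp(1+s)^{k-1}e^{-s}.\tag{A.1}$$
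Define $s(\tau)$ by (2.2) for real $\tau\in[0,N)$, so that $\int_{s(\tau)}^\infty W_*=G(u_*)(1-\tau/N)$. By (A.1),
$$s'(\tau)=\frac{G(u_*)}{NW_*(s(\tau))}\asymp\frac1{N-\tau}.$$
We have $N\le2T$. Also $N-T=\varepsilon T\ge1$, because $\lambda\le\kappa^2$. Integration now gives $h_t\asymp1/(N-t)$, $s(\tau)\gtrsim\tau/T$ and $s_T\lesssim\ln(1+1/\varepsilon)$. In particular $\kappa^2\eta_t\lesssim\kappa^2/(\lambda\varepsilon T)=\varepsilon$. Using (A.1) again,
$$\int_{s_T}^\infty(1+s)\gamma(s)\,ds\lesssim(1+s_T)^ke^{-s_T}\lesssim(1+s_T)\varepsilon\lesssim\sqrt\varepsilon .$$
This proves (4.5).

Now let $u\ge0$. From (4.1) and the identity $\xi^{-1}(s+v/\xi)^{k-1}=\xi^{-k}(\xi s+v)^{k-1}$ we get
$$W(s,u)\le\xi^{-\min\{k,1\}}W(s,0)\lesssim\xi^{-\theta}W_*(s).\tag{A.2}$$
Therefore $V(u)\lesssim\xi^{-\theta}uG(u)\le\xi^{-\theta}$, which is the second bound in (4.6).

For the first bound, we claim that
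$$\sqrt u\,W(s,u)\lesssim(1+s^{\theta-1/2})W_*(s).$$
If $k\ge1/2$, this follows from (A.2). If $k<1/2$, we use $(\xi s+v)^{k-1}\le(\xi s)^{k-1/2}(s+v)^{-1/2}$ in (4.1). It gives $W(s,u)\lesssim\xi^{-1/2}s^{k-1/2}(1+s)^{-1/2}e^{-s}$, and the claim follows from (A.1).

Finally, substitute $s=s(\tau)$ and use $s(\tau)\gtrsim\tau/T$:
$$\sqrt u\int_{I_t}W(s,u)\,ds\lesssim\frac1N\int_{t-1}^t\Big(\frac\tau T\Big)^{\theta-1/2}d\tau\lesssim\frac1T\Big(\frac tT\Big)^{\theta-1/2}.$$
Squaring gives the first bound in (4.6). $\square$
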